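\documentclass[11pt, twoside, a4paper]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\FP}{\mathrm{FP}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Distribution and False Selections of the Lasso\\ in Cointegrating Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the distribution of the Lasso in a cointegrating regression with $n$ Gaussian $I(1)$ candidates, where $n$ may be exponentially larger than the sample size $T$. The characterization holds simultaneously along the regularization path. In a fit with $k$ variables, the candidates interfere with one another as if only $2k/(1+k^2/T^2)$ independent observations were available. As a result, to retain $q$ relevant variables among $n\gg q$ independent random walks, the Lasso must admit about $q\log(n/q)$ irrelevant ones, however strong the signal and however the penalty is chosen. We find the sharp count for every ratio $n/q$, and the exact asymptotic estimation error. We also obtain a bias correction and a standard error in closed form, and show that thresholding the corrected estimate restores model selection consistency and the oracle property. The main tool is a finite-sample comparison inequality for Gaussian designs with dependence across both time and variables.
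\end{abstract}

\section{Introduction}

Large macroeconomic and financial databases offer hundreds of trending series as candidates for a long-run relation. A common way to choose among them is the Lasso of \citet{tibshirani1996}, or its weighted version \citep{zou2006},
\begin{equation}
\hat\beta(\lambda)=\arg\min_\beta\ \tfrac12\|Y-X\beta\|^2+\lambda\sum_{j=1}^n\omega_j|\beta_j|.
\label{eq:lasso}
\end{equation}
Anyone who runs this regression in levels needs to know how far the estimate is from the truth, and how many of the selected series are spurious.

\citet{mendes2011} raised the selection question for a growing number of $I(1)$ candidates. He studied sign consistency and the oracle property under a Weak Irrepresentable Condition, which is imposed on the random design as an assumption. Later work treats fixed or moderate dimension \citep{smeekeswijler2021,leeshigao2022,gonzalopitarakis2025}; in particular, \citet{leeshigao2022} show that familiar selection properties of the Lasso break down with unit roots. For $n>T$, \citet{wijler2022} and \citet{meishi2024} establish restricted eigenvalue bounds. With $q$ relevant variables and Gaussian innovations, the latter give an $L_2$ error of order $q^{3/2}(\log n)^2/T$. \citet{gaoetal2024} build inference on such bounds, and \citet{chenetal2026} use concave penalties when the regressors are themselves cointegrated. These results do not give the distribution of the Lasso with many $I(1)$ candidates, its actual error, or the size of the model it selects.

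For independent observations these quantities are known exactly when $n$ and $T$ are proportional \citep{bayatimontanari2012,miolanemontanari2021,celentanoetal2023}, and \citet{suetal2017} derive the trade-off between true and false selections in that regime. With dependent observations there are exact results for ridge regression \citep{monirihassani2024} and for right-rotationally invariant designs \citep{takahashikabashima2018,lisur2023}, again with proportional dimensions and a limiting spectrum. \citet{mesforushparhi2026} treat a sparse regime in which the Lasso coincides with an oracle estimator. Random walks fall outside these settings. The temporal covariance has condition number of order $T^2$, and a fit with $k\ll T$ variables is governed by a vanishing fraction of its spectrum.

In this paper we develop the exact theory for integrated regressors. There are three main findings.

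First, after an explicit bias correction, a Lasso fit with $k$ variables has approximately Gaussian errors. For independent standard random walks and white noise of variance $\sigma^2$, the variance per coordinate is
\begin{equation}
\tau^2\approx\frac{\|\hat\beta-\beta_0\|^2}{T_k}+\frac{2\sigma^2k}{T^2},\qquad T_k=\frac{2k}{1+k^2/T^2}.
\label{eq:intro}
\end{equation}
The corresponding formula for independent observations is $(\|\hat\beta-\beta_0\|^2+\sigma^2)/T$. The second term of \eqref{eq:intro} expresses super-consistency. The first measures interference among the candidates, and its denominator never exceeds twice the model size, however long the sample.

Second, this interference prevents model selection. When $n\gg q$, every point of the path that retains the relevant variables also contains at least $(1-o(1))q\log(n/q)$ irrelevant ones. When irrelevant candidates are few, about $31.7\%$ of them must be admitted. One equation gives the bound for every ratio $n/q$, and the bound is attained. With independent observations, in contrast, a sample slightly larger than $2q\log(n-q)$ lets the Lasso recover a strong signal with no false selection \citep{wainwright2009}.

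Third, we obtain the error with its constant. For $n\gg q$ and coefficients that are not too small, the penalty $\lambda=\sigma T/(2\sqrt q)$ gives $\|\hat\beta-\beta_0\|\sim4\sigma q\log(n/q)/T$. This improves on the rate of \citet{meishi2024} by a factor of order at least $\sqrt q\log n$.

The proofs rest on a finite-sample inequality that needs no restricted eigenvalue assumption and no relation between $n$ and $T$. We obtain it by counting approximate solutions of the Karush-Kuhn-Tucker (KKT) conditions. This is in the spirit of the Kac-Rice method, which \citet{asgarietal2025} apply to convex estimation with independent observations. One step uses the change of variables from coefficients and subgradient to the score, as in \citet{zhou2014}.

Section \ref{model} sets up the model. Section \ref{asymp} states the results, section \ref{numerical} draws their practical implications, and section \ref{conclusion} concludes. The main proofs are in the appendix.

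\section{The Lasso Path under Cointegration}\label{model}

We observe
\begin{equation}
y_t=\beta_0'x_t+u_t,\qquad x_t=x_{t-1}+v_t,\qquad x_0=0,\qquad t=1,\dots,T,
\label{eq:model}
\end{equation}
with $x_t\in\R^n$. In matrix form $Y=X\beta_0+U$ and $X=LV$, where $L$ is the $T\times T$ lower triangular matrix of ones. Put $K=L'L$, whose eigenvalues lie in $[1/4,T^2]$. Let $S$ be the support of $\beta_0$, and write $q=|S|$, $m=n-q$ and $N=n+T$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Limits are taken as $T\to\infty$, and all parameters may depend on $T$ unless they are said to be fixed.

\begin{assumption}[DGP]\label{a:dgp}
The vectors $v_t$ are i.i.d.\ $\cN(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[N^{-a},N^a]$ for a fixed $a\ge2$. The vector $U$ is independent of $V$.
\end{assumption}

\begin{assumption}\label{a:param}
With probability tending to one, $U\neq0$ and $\|\beta_0\|\le e^N\|U\|$.
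\end{assumption}

No moment, mixing or stationarity condition is placed on the errors. Assumption \ref{a:param} only excludes an exponentially large signal-to-noise ratio.

Almost surely the solution of \eqref{eq:lasso} is unique for every $\lambda>0$ and continuous in $\lambda$ \citep{tibshirani2013}. With $r=Y-X\hat\beta$ and $\psi=X'r$, it is characterized by the KKT conditions
\begin{equation}
|\psi_j|\le\lambda\omega_j\ \text{ for all }j,\qquad \psi_j=\lambda\omega_j\,\sgn(\hat\beta_j)\ \text{ for }j\in\hat S(\lambda),
\label{eq:kkt}
\end{equation}
where $\hat S(\lambda)$ is the support of $\hat\beta(\lambda)$. The following definition lets us treat the knots of the path together with its other points.

\begin{definition}[Admissible Pair]
A pair $(\lambda,A)$ is admissible if $\hat S(\lambda)\subset A\subset\{j:|\psi_j|=\lambda\omega_j\}$ and its size $k=|A|$ satisfies $2\le k\le T/2$.
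\end{definition}

\begin{lemma}\label{l:path}
If $\lambda_1\le\lambda_2$, $2\le k\le T/2$ and $|\hat S(\lambda_2)|<k\le|\hat S(\lambda_1)|$, then there is an admissible pair of size $k$ with $\lambda\in[\lambda_1,\lambda_2]$.
\end{lemma}
\begin{proof}
By continuity there is a largest $\lambda\in[\lambda_1,\lambda_2]$ at which at least $k$ of the inequalities in \eqref{eq:kkt} are tight. If $\lambda<\lambda_2$, fewer than $k$ coefficients are nonzero to the right of $\lambda$, and hence at $\lambda$. If $\lambda=\lambda_2$, the same holds by hypothesis.
\end{proof}

Until Theorem \ref{thm:false} we take $\omega_j=1$. Other deterministic weights reduce to this case by dividing the $j$th column by $\omega_j$. For an admissible pair define
\[
h=\hat\beta-\beta_0,\qquad w=Vh,\qquad p=L'r,\qquad \eta=\|\Sigma^{1/2}h\|,\qquad \rho=\|p\|.
\]
Thus $p$ collects the reversed partial sums of the residuals, $p=L'U-Kw$, and $\psi=V'p$. When $\eta,\rho>0$, let $\gamma$ be the unique positive root of
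\begin{equation}
\gamma\rho^2-k\eta^2/\gamma=w'p,
\label{eq:gamma}
\end{equation}
and set
\begin{equation}
\kappa=\frac k\gamma,\qquad \xi=\frac{\Sigma^{-1/2}(\psi+\kappa\Sigma h)}{\rho}\in\R^n,\qquad g=\frac{w-\gamma p}{\eta}\in\R^T.
\label{eq:xig}
\end{equation}
Finally, let $e_k(K)$ be the $k$th elementary symmetric polynomial in the eigenvalues of $K$, and put
\[
\pi_\gamma(k)=\frac{\gamma^ke_k(K)}{\det(I+\gamma K)},\qquad R_\gamma=\gamma K(I+\gamma K)^{-1}.
\]
Then $\pi_\gamma$ is the law of a sum of independent Bernoulli variables whose means are the eigenvalues of $R_\gamma$.

\section{Distribution and Model Selection}\label{asymp}

Our first theorem says that an event which is very unlikely for a standard Gaussian vector is also unlikely for $(\xi,g)$, anywhere on the path. It also says that $k$ must be a plausible draw from $\pi_\gamma$, which ties the unobserved $\gamma$ to the observed model size.

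\begin{theorem}[Gaussian Comparison]\label{thm:comp}
Let Assumption \ref{a:dgp} hold, with $L$ replaced by any matrix for which the eigenvalues of $K=L'L$ lie in $[N^{-a},N^a]$. Let $T\ge8$, and condition on a value $U\ne0$ with $\|\beta_0\|\le e^N\|U\|$. There are a constant $C$, depending only on $a$, and an event $\cG$ with $\Pr(\cG)\ge1-C/N$, such that:
\begin{itemize}
\item[(a)] on $\cG$, every admissible pair has $\eta,\rho>0$ and $\max(\gamma,1/\gamma,\|U\|/\eta)\le N^C$;
\item[(b)] for every Borel set $E\subset\R^N$ and every $\pi_0\in(0,1]$,
\[
\Pr\big(\cG\cap\{\text{some admissible pair has }(\xi,g)\in E,\ \pi_\gamma(k)\le\pi_0\}\big)
\le N^C\pi_0\Pr\big(\cN(0,I_N)\in E^+\big),
\]
where $E^+$ is the open $1/N$-neighborhood of $E$.
\end{itemize}
\end{theorem}

We now return to random walks, for which the relation between $\gamma$ and $k$ has a closed form. With $k=|\hat S(\lambda)|$, define
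\begin{equation}
\kappa_k=\frac{T^2-k^2}{4k},\qquad \hat\beta^d=\hat\beta+\frac{\Sigma^{-1}X'r}{\kappa_k},\qquad \tau=\frac{\|L'r\|}{\kappa_k}.
\label{eq:debias}
\end{equation}
By \eqref{eq:kkt}, $\hat\beta$ minimizes $\frac12\|\Sigma^{1/2}(\hat\beta^d-\beta)\|^2+(\lambda/\kappa_k)\|\beta\|_1$. When $\Sigma=I$, it is obtained by soft thresholding $\hat\beta^d$. A description of $\hat\beta^d$ is therefore a description of the Lasso.

\begin{theorem}[Distribution of the Lasso]\label{thm:dist}
Let Assumptions \ref{a:dgp} and \ref{a:param} hold, and let $\log N=o(T)$. Let $\mathcal F$ be a nonrandom family of at most $N^2$ functions on $\R^n$, each $1$-Lipschitz. There is a constant $C$ such that, with probability tending to one, the following hold for all $\lambda$ with $C\log N\le k\le T/2$.
\begin{itemize}
\item[(a)] For every $f\in\mathcal F$,
\[
\Big|f\big(\Sigma^{1/2}(\hat\beta^d-\beta_0)/\tau\big)-\E f\big(\cN(0,I_n)\big)\Big|\le C\sqrt{\log N}.
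\]
\item[(b)] If $U\sim\cN(0,\sigma^2I_T)$, then, with $T_k$ as in \eqref{eq:intro},
\[
\tau^2=\left(\frac{\|\Sigma^{1/2}(\hat\beta-\beta_0)\|^2}{T_k}+\frac{2\sigma^2k}{T^2}\right)\Big(1+O\big(\sqrt{k^{-1}\log N}\big)\Big).
\]
\end{itemize}
\end{theorem}

The order $\sqrt{\log N}$ in (a) is the one an exactly Gaussian vector would give for a family of this size.

For model selection we consider mutually independent candidates, so that no failure can be attributed to correlation among the innovations. We also allow ideal adaptive weights, which penalize every irrelevant variable $\omega$ times more than every relevant one. The plain Lasso has $\omega=1$.

\begin{assumption}\label{a:sel}
(i) $\Sigma=I$. (ii) $\omega_j=1$ for $j\in S$ and $\omega_j=\omega$ for $j\notin S$, where $\omega\ge1$ is fixed. (iii) $q\log(n/q)/\log N\to\infty$ and $q\log(en/q)/T\to0$.
\end{assumption}

If $n$ is a power of $T$, the first condition in (iii) allows $q$ to diverge arbitrarily slowly. For $\alpha\ge0$ let
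\[
F(\alpha)=2m\Phi(-\alpha),\qquad G(\alpha)=\E(\chi_1^2-\alpha^2)_+=2\{\alpha\phi(\alpha)-(\alpha^2-1)\Phi(-\alpha)\},
\]
where $\phi$ and $\Phi$ are the standard normal density and distribution function. For $\mu>0$ let $\alpha_\mu$ be the unique positive root of
\begin{equation}
\mu\alpha^2=q+mG(\alpha),
\label{eq:fixed}
\end{equation}
and put $F_\mu=F(\alpha_\mu)$ and $k_\mu=q+F_\mu$. When $\mu\asymp q$, Lemma \ref{l:calc} shows that $F_\mu\asymp q\log(n/q)$ and
\begin{equation}
F_\mu\sim\mu\log(n/q)\ \text{ if }m/q\to\infty,\qquad F_\mu\sim2m\Phi\big(-\sqrt{q/\mu}\big)\ \text{ if }m/q\to0.
\label{eq:limits}
\end{equation}
Write $\TP(\lambda)=|\hat S(\lambda)\cap S|$ and $\FP(\lambda)=|\hat S(\lambda)\setminus S|$ for the numbers of true and false selections.

\begin{theorem}[False Selections]\label{thm:false}
Under Assumptions \ref{a:dgp}--\ref{a:sel}, for every fixed $\epsilon\in(0,1)$,
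\[
\Pr\Big(\FP(\lambda)\ge(1-\epsilon)F_{\TP(\lambda)/\omega^2}\ \text{ for all }\lambda>0\text{ with }\TP(\lambda)\ge\epsilon q\Big)\to1.
\]
In particular, the probability that $\hat S(\lambda)=S$ for some $\lambda>0$ tends to zero.
\end{theorem}

For the plain Lasso with $n\gg q$, each true selection thus costs about $\log(n/q)$ false ones. The statement covers every data-driven choice of $\lambda$.

The cause of the failure can be seen in the irrepresentable condition. Its statistics $X_j'X_S(X_S'X_S)^{-1}\sgn(\beta_{0S})$, $j\notin S$, are combinations of spurious regression coefficients, which do not shrink as $T$ grows \citep{phillips1986}. Theorem \ref{thm:false} quantifies the consequence. It also shows that the weights in the condition of \citet{mendes2011} are essential: even ideal weights cannot give sign consistency if their ratio is fixed.

The next theorem gives the exact model size and error at a given penalty.

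\begin{theorem}[Exact Model Size and Error]\label{thm:exact}
Let Assumptions \ref{a:dgp}--\ref{a:sel} hold with $U\sim\cN(0,\sigma^2I_T)$. For a nonrandom $\lambda$ put
\[
\nu=\frac{\sigma^2T^2}{4\lambda^2},\qquad \mu=\frac{q+\nu}{\omega^2}.
\]
Suppose that $\nu=O(q)$ and $\min_{j\in S}|\beta_{0j}|\ge\lambda k_\mu(\log N)^2/T^2$. Then $\sgn(\hat\beta_S)=\sgn(\beta_{0S})$ with probability tending to one, and
\begin{equation}
\FP(\lambda)=(1+o_p(1))F_\mu,\qquad
\|\hat\beta-\beta_0\|=(1+o_p(1))\frac{4\lambda k_\mu}{T^2}\left(\frac{2\omega^2k_\mu}{\alpha_\mu^2}-\nu\right)^{1/2}.
\label{eq:exact}
\end{equation}
\end{theorem}

If $\nu=o(q)$, then $F_\mu\sim F_{q/\omega^2}$. The bound of Theorem \ref{thm:false} at $\TP=q$ is therefore attained. The false selections can be removed in a second step.

\begin{corollary}[Selection Consistency and Oracle Property]\label{c:oracle}
Under the conditions of Theorem \ref{thm:exact} with $\omega=1$, the set $\{j:|\hat\beta^d_j|>\tau\log N\}$ equals $S$ with probability tending to one. On this event, least squares on the selected variables coincides with the oracle least squares estimator.
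\end{corollary}

The limits in \eqref{eq:exact} persist beyond the Gaussian model.

\begin{proposition}[Robustness]\label{p:robust}
Let the conditions of Theorem \ref{thm:exact} hold with $\omega=1$ and $k_\mu\log N=o(T)$. Let $\tilde Y=\tilde X\beta_0+\tilde U$ be another regression on the same probability space. Suppose that, with probability tending to one,
\[
\max_{t,j}|\tilde X_{tj}-X_{tj}|\le\vartheta\sqrt T,\qquad \|\tilde X'\tilde U-X'U\|_\infty\le\vartheta\lambda,
\]
where $\vartheta k_\mu^4(\log N)^{3/2}\to0$. Then the conclusions of Theorem \ref{thm:exact} hold for any Lasso solution computed from $(\tilde Y,\tilde X)$ at $\lambda$.
\end{proposition}

For example, let $n$ be polynomial in $T$ and $q\le T^{1/10}$. Let the increments of $\tilde X$ be i.i.d.\ over time and variables, with mean zero, unit variance and a finite exponential moment. The coupling of \citet{kmt1976}, applied to each column, gives $\max|\tilde X_{tj}-X_{tj}|=O_p(\log T)$. With $\tilde U=U$ independent of both designs, the proposition then applies with $\vartheta=\sqrt{q/T}\log^2T$.

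In the same example, let $\lambda=T^{3/2}$ and let the nonzero coefficients be bounded away from zero and infinity. Taking $\sigma=1$, the proposition applies to any $\tilde U$ with $\|\tilde X'\tilde U\|_\infty=O_p(T\log^CT)$, and gives $\FP=(1+o_p(1))F_q$. Such errors may be endogenous. They may also contain the term $Z(\delta_0-\hat\delta)$ left by a jointly estimated block of $I(0)$ regressors, as in the model of \citet{mendes2011}, provided that this term obeys the same bound.

\section{Numerical Implications}\label{numerical}

\subsection{Standard Error Formula}

When $\Sigma$ is known, Theorem \ref{thm:dist} assigns to $\hat\beta_j^d$ the standard error
\[
\tau\sqrt{(\Sigma^{-1})_{jj}},\qquad \tau=\frac{4k}{T^2-k^2}\Bigg\{\sum_{t=1}^T\Big(\sum_{i=t}^Tr_i\Big)^2\Bigg\}^{1/2}.
\]
No long-run variance has to be estimated, whatever the serial dependence of $u_t$. Suppose that $\Sigma$ has bounded condition number and $n/\log N\to\infty$. Applying part (a) to averages of Lipschitz functions of the $n$ studentized errors shows that their empirical distribution converges to $\cN(0,1)$. The usual intervals therefore have the nominal coverage on average over the coefficients.

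The factor $\kappa_k$ takes the place of the degrees-of-freedom factor $T-k$ used with independent observations \citep{javanmardmontanari2014,belleczhang2022}. That this factor should depend on the spectrum of the design was recognized by \citet{takahashikabashima2018} and \citet{lisur2023}.

\subsection{Choosing the regularization parameter}

Take $\omega=1$ and $n/q\to\infty$, and write $\lambda=\theta\sigma T/(2\sqrt q)$. Since $2k_\mu/\alpha_\mu^2\sim\mu$, Theorem \ref{thm:exact} becomes
\[
\FP(\lambda)\sim(1+\theta^{-2})\,q\log(n/q),\qquad
\|\hat\beta-\beta_0\|\sim2\Big(\theta+\frac1\theta\Big)\frac{\sigma q\log(n/q)}{T}.
\]
Over the range covered by the theorem, the error is smallest at $\theta=1$. This penalty decreases with $q$ and does not involve $n$. It is far below the usual choice, which is made to dominate $\|X'U\|_\infty$. The choice $\lambda\asymp T\log n$ of \citet{meishi2024} gives an error of exact order $q^{3/2}\log n\log(n/q)/T$. Their bound is thus essentially sharp for their penalty, and the loss comes from the penalty itself.

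\subsection{Model Selection Accuracy}

Table \ref{tbl:fp} reports the smallest asymptotic number of false selections with which the plain Lasso can retain all relevant variables. The entries are evaluated from \eqref{eq:fixed}, which for $\mu=q$ reads $m/q=(\alpha^2-1)/G(\alpha)$. They are not simulation results, and they do not depend on $T$.

\begin{table}[h]
\caption{Unavoidable False Selections}\label{tbl:fp}
\begin{center}
\begin{tabular}{lcccc}
\hline
Threshold $\alpha_q$ & 1.5 & 2.0 & 2.5 & 3.0\\
\hline
Irrelevant per relevant candidate, $m/q$ & 5.6 & 38 & 234 & 1602\\
False per true selection, $F_q/q$ & 0.75 & 1.72 & 2.91 & 4.33\\
Spurious share of the selected model & 43\% & 63\% & 74\% & 81\%\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}\label{conclusion}

We have characterized the Lasso path in a cointegrating regression with many integrated candidates. A longer sample reduces the effect of the equilibrium error, but the interference among stochastic trends is controlled by the size of the fitted model. The Lasso therefore needs spurious variables in order to retain the relevant ones, and we have determined how many. The same theory gives its error, a better penalty, and a correction that recovers the true model.

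The statements about the whole path assume Gaussian increments and errors independent of the regressors. Proposition \ref{p:robust} relaxes these assumptions only at a given penalty and for smaller $q$. The exact counts require $q\to\infty$. Candidates that are cointegrated among themselves, and the joint path of penalized $I(1)$ and $I(0)$ blocks, are not covered.

\appendix
\section{Proof of theorems \ref{thm:comp} to \ref{thm:exact}}

Throughout, $\ell=\log N$, and $c,C$ are positive constants that may change from line to line. The letter $M$ stands for a power of $N$ whose exponent depends only on $a$ and may also change. For an admissible pair put
\[
b=\frac{\kappa\eta}\rho,\qquad \zeta=\frac{w'p}{\eta\rho}=\frac{h'\psi}{\eta\rho}.
\]
Then $\gamma\rho/\eta=k/b$, and \eqref{eq:gamma} says that $\zeta=k/b-b$. Expanding \eqref{eq:xig} gives
\begin{equation}
\|\xi\|^2=\frac{\|\Sigma^{-1/2}\psi\|^2}{\rho^2}+2k-b^2,\qquad
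\|g\|^2=\frac{\|w\|^2}{\eta^2}-\zeta^2+b^2,\qquad g'p=-b\rho.
\label{eq:ident}
\end{equation}

\subsection{Proof of theorem \ref{thm:comp}}

\emph{Step 1: the event $\cG$.} Let $W=V\Sigma^{-1/2}$, a standard Gaussian matrix. Let $\Pi$ project onto the orthogonal complement of $L^{-1}U$. Let $\mathcal E_A$ be the span of $\beta_0$ and the coordinate vectors indexed by $A$. Define $\cG$ by three conditions:
\begin{itemize}
\item[(G1)] $\|W\|\le N^2$;
\item[(G2)] $\|\Pi Vx\|\ge N^{-15}\|\Sigma^{1/2}x\|$ for all $x\in\mathcal E_A$ and all $|A|\le T/2$;
\item[(G3)] $|(V_i\pm V_j)'L'U|\ge N^{-a-3}\|L'U\|$ for all pairs of distinct columns $V_i,V_j$.
\end{itemize}
Markov's inequality handles (G1), and a union bound with the normal density handles (G3). Each fails with probability $O(1/N)$.

For (G2), put $\theta=N^{-15}$. It suffices to consider the maximal sets $A$, of which there are at most $N^{T/2}$. The unit sphere of $\Sigma^{1/2}\mathcal E_A$ has a $\theta/N^2$-net with at most $(3N^2/\theta)^{T/2+1}$ points. Each such point $x$ satisfies $\Pr(\|\Pi Wx\|\le2\theta)\le(2\theta)^{T-1}$. The probability that (G1) holds and (G2) fails is thus at most $(3N^3/\theta)^{T/2+1}(2\theta)^{T-1}$, which is $O(1/N)$ for $T\ge8$.

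Consider an admissible pair on $\cG$, and let $s=\psi_A/\lambda\in\{\pm1\}^A$. Since $h\in\mathcal E_A$ and $\Pi Vh=-\Pi K^{-1}p$, (G2) gives $\eta\le M\rho$. Hence $\|U\|\le\|r\|+\|Xh\|\le M\rho$. For distinct $i,j\in A$ we have $(s_iV_i-s_jV_j)'p=0$. As $p=L'U-KVh$, (G3) gives $\|L'U\|\le M\eta$, and so $\rho\le M\eta$. Finally, $\|r\|\le\|Y\|$, $\lambda\le\|V\|\rho$ and $|\zeta|\le M$. Together with $\zeta=k/b-b$, these facts yield
\begin{equation}
\frac{\|U\|}M\le\rho\le Me^N\|U\|,\qquad \frac1M\le\frac\eta\rho\le M,\qquad \frac1M\le\gamma\le M,\qquad \lambda\le M\rho.
\label{eq:ranges}
\end{equation}
This proves (a).

\emph{Step 2: a grid.} Let $\varepsilon=N^{-B}$, where $B=B(a)$ will be large. The exponents in $M$ do not depend on $B$. Round $\log\rho$, $\log\eta$ and $\log\gamma$ to multiples of $\varepsilon$, obtaining $\rho^\circ,\eta^\circ,\gamma^\circ$. Round $\lambda$ to a multiple $\lambda^\circ\ge0$ of $\varepsilon\rho^\circ$. By \eqref{eq:ranges}, the label $(k,\rho^\circ,\eta^\circ,\gamma^\circ,\lambda^\circ)$ takes at most $M\varepsilon^{-4}$ values. Since $|\partial\log\pi_\gamma(k)/\partial\log\gamma|\le T$, only labels with $\pi_{\gamma^\circ}(k)\le e\pi_0$ are relevant to (b).

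Fix such a label and put $\kappa^\circ=k/\gamma^\circ$. Dividing $U$, $\beta_0$ and $\lambda$ by $\rho^\circ$ changes none of $\cG,\gamma,\xi,g$, so we may assume $\rho^\circ=1$. For $|A|=k$ and $s\in\{\pm1\}^A$, let $\mathcal B_{A,s}$ be the event that $\cG$ holds and some admissible pair with this label, set $A$ and signs $s$ has $(\xi,g)\in E$.

\emph{Step 3: from one solution to a volume of approximate solutions.} Fix $(A,s)$, and extend $s$ by zero outside $A$. Let $\delta$ be uniform on $[0,\varepsilon]$ and independent of $V$. For the rest of this proof, $h_A\in\R^k$ is a free variable, $h_{A^c}=-\beta_{0A^c}$, and
\begin{equation}
w=Vh,\qquad \psi=V'(L'U-Kw)+\delta\Sigma h.
\label{eq:free}
\end{equation}
The following are nonrandom functions of the triple $(h_A,w,\psi)$:
\begin{gather*}
p=L'U-Kw,\qquad \rho=\|p\|,\qquad \eta=\|\Sigma^{1/2}h\|,\qquad
Q=\frac{\|w\|^2}{\eta^2}+\frac{\|\Sigma^{-1/2}\psi\|^2}{\rho^2}-\frac{(h'\psi)^2}{\eta^2\rho^2},\\
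h^\circ=h+\sqrt\varepsilon\,s,\qquad \psi^\circ_A=(\lambda^\circ+\sqrt\varepsilon)s_A,\qquad \psi^\circ_{A^c}=\psi_{A^c},\\
\xi^\circ=\Sigma^{-1/2}(\psi^\circ+\kappa^\circ\Sigma h^\circ),\qquad g^\circ=(w-\gamma^\circ p)/\eta^\circ.
\end{gather*}
Let $\mathcal D_{A,s}$ be the set of triples for which
\begin{itemize}
\item[(i)] $\|\psi_A-\lambda^\circ s_A\|_\infty\le\varepsilon$;
\item[(ii)] $s_j(\beta_{0j}+h_j^\circ)>0$ for $j\in A$, and $|\psi_j|<\lambda^\circ+\sqrt\varepsilon$ for $j\notin A$;
\item[(iii)] $(\xi^\circ,g^\circ)\in E^+$;
\item[(iv)] $|\log(\eta/\eta^\circ)|\le1/N$, $|\log\rho|\le1/N$, and $Q\ge\|\xi^\circ\|^2+\|g^\circ\|^2-2k-1$.
\end{itemize}

Suppose that $\mathcal B_{A,s}$ occurs, and choose a pair that witnesses it. The map $h_A\mapsto\psi_A$ in \eqref{eq:free} is affine, with matrix $-(X_A'X_A-\delta\Sigma_{AA})$. By (G2), for $B$ large,
\[
M^{-1}I\preceq X_A'X_A-\delta\Sigma_{AA}\preceq X_A'X_A.
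\]
The set of $h_A$ satisfying (i) therefore has volume at least $(2\varepsilon)^k/\det(X_A'X_A)$. Moreover, each of its points gives a triple within $M\varepsilon$ of the triple of the chosen pair.

All these vectors have norm at most $M$, and $\eta,\rho\ge1/M$. Hence $(\xi^\circ,g^\circ)$ is within $M\sqrt\varepsilon$ of the pair's $(\xi,g)$. Likewise, $Q$ is within $M\varepsilon$ of its value at the pair, which is $\|\xi\|^2+\|g\|^2-2k$ by \eqref{eq:ident}. For $B$ large, (iii) and (iv) follow, and (ii) follows from \eqref{eq:kkt} because $M\varepsilon<\sqrt\varepsilon$. By Fubini's theorem,
\begin{equation}
\Pr(\mathcal B_{A,s})\le(2\varepsilon)^{-k}\int_{\R^k}\E\Big[\det(X_A'X_A)\,1\{\|W\|\le N^2\}\,1\{(h_A,w,\psi)\in\mathcal D_{A,s}\}\Big]dh_A.
\label{eq:count}
\end{equation}

\emph{Step 4: the density.} Fix $h\ne0$ and let $x=\Sigma^{1/2}h/\eta$. Then $w=\eta Wx$ is $\cN(0,\eta^2I_T)$. Given $w$, the component of $\Sigma^{-1/2}\psi$ orthogonal to $x$ is centered normal with variance $\rho^2$ in each direction. Its component along $x$ is independent of that one and uniform on an interval of length $\varepsilon\eta$. The density of $(w,\psi)$ is therefore at most
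\[
(\varepsilon\eta)^{-1}(2\pi)^{-(N-1)/2}\eta^{-T}\rho^{-(n-1)}(\det\Sigma)^{-1/2}e^{-Q/2}.
\]
Let $\phi_N$ be the standard normal density on $\R^N$. By (iv), on $\mathcal D_{A,s}$ this is at most
\begin{equation}
M\varepsilon^{-1}e^k(\eta^\circ)^{-T}(\det\Sigma)^{-1/2}\phi_N(\xi^\circ,g^\circ).
\label{eq:density}
\end{equation}

\emph{Step 5: the determinant.} Let $\Pi_p$ and $\Pi_x$ project onto the orthogonal complements of $p$ and $x$. Given $(w,\psi,\delta)$, the block $\Pi_pW\Pi_x$ is still standard Gaussian on these subspaces. Complete it with an independent copy $W^*$ of $W$:
\[
\bar W=\Pi_pW\Pi_x+W^*-\Pi_pW^*\Pi_x.
\]
Then $\bar W$ is standard Gaussian, is independent of $(w,\psi)$, and differs from $W$ by a matrix of rank at most two. The same three statements hold for the $T\times k$ matrix $\bar D=(\bar W\Sigma^{1/2})_A\Sigma_{AA}^{-1/2}$ in relation to $D=V_A\Sigma_{AA}^{-1/2}$.

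The $(i+2)$th singular value of $LD$ is thus at most the $i$th singular value of $L\bar D$. When $\|W\|\le N^2$, the two largest are at most $M$, so
\[
\det(X_A'X_A)=\det\Sigma_{AA}\,\det(D'KD)\le M\det\Sigma_{AA}\;e_{k-2}(\bar D'K\bar D).
\]
By the Cauchy-Binet formula, each principal minor of order $i$ of $\bar D'K\bar D$ has expectation $i!\,e_i(K)$. Hence $\E e_{k-2}(\bar D'K\bar D)=k!\,e_{k-2}(K)/2$. Every set of $k-2$ eigenvalues extends to a set of $k$, and each set of $k$ arises in at most $\binom k2$ ways, so $e_{k-2}(K)\le Me_k(K)$. We conclude that
\begin{equation}
\E\big[\det(X_A'X_A)1\{\|W\|\le N^2\}\,\big|\,w,\psi\big]\le M\,k!\,e_k(K)\det\Sigma_{AA}.
\label{eq:det}
\end{equation}

\emph{Step 6: integration.} Insert \eqref{eq:density} and \eqref{eq:det} in \eqref{eq:count}, and drop constraint (iv). The integral over $\psi_A$ cancels $(2\varepsilon)^{-k}$. The maps $w\mapsto g^\circ$ and $(h_A,\psi_{A^c})\mapsto\xi^\circ$ are affine bijections, with Jacobians
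\[
(\eta^\circ)^{-T}\det(I+\gamma^\circ K)\qquad\text{and}\qquad(\kappa^\circ)^k\det\Sigma_{AA}\,(\det\Sigma)^{-1/2}.
\]
Let $\mathcal R_{A,s}\subset\R^n$ be the image of region (ii) under the second map. Since $\kappa^\circ=k/\gamma^\circ$, we obtain
\[
\Pr(\mathcal B_{A,s})\le\frac M\varepsilon\,\frac{k!\,e^k}{k^k}\,\pi_{\gamma^\circ}(k)\,\Pr\big(\cN(0,I_N)\in E^+\cap(\mathcal R_{A,s}\times\R^T)\big).
\]
The sets $\mathcal R_{A,s}$ are disjoint. Indeed, if $\xi^\circ\in\mathcal R_{A,s}$, then $\beta_0+h^\circ$ satisfies the KKT conditions of the strictly convex problem
\[
\min_\beta\ \frac{\kappa^\circ}2\|\Sigma^{1/2}(\beta-\beta_0)\|^2-\beta'\Sigma^{1/2}\xi^\circ+(\lambda^\circ+\sqrt\varepsilon)\|\beta\|_1.
\]
So $(A,s)$ is the sign pattern of its unique minimizer, and is determined by $\xi^\circ$. Now use $k!\,e^k/k^k\le e\sqrt k$, sum over $(A,s)$, and then sum over the labels. The total is at most $M\varepsilon^{-5}\pi_0\Pr(\cN(0,I_N)\in E^+)$, which proves (b). \qed

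\subsection{Proof of theorem \ref{thm:dist}}

Condition on $U$, and let $C$ be the constant of Theorem \ref{thm:comp}. Call a property of vectors in $\R^N$ \emph{typical} if, with probability at least $1-N^{-C-1}$, it holds at every point within $1/N$ of a standard Gaussian vector. By Theorem \ref{thm:comp}, with probability $1-O(1/N)$ a typical property holds for $(\xi,g)$ at all admissible pairs.

Our main source of typical properties is Gaussian concentration. A $1$-Lipschitz function lies within $O(\sqrt\ell)$ of its mean, or of its root mean square if it is nonnegative, and this is typical simultaneously for polynomially many functions. By a net, it extends to families that are $M$-Lipschitz, on the ball of radius $N$, in one or two parameters ranging over intervals of length $M$. Below, the parameters are $\log\gamma$ and $\|U\|/\eta$, whose ranges are given by Theorem \ref{thm:comp}(a).

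\begin{lemma}\label{l:rw}
Let Assumptions \ref{a:dgp} and \ref{a:param} hold with $\ell=o(T)$, and put $\epsilon_k=\sqrt{\ell/k}$. There is a constant $C_0$ such that, with probability tending to one, all admissible pairs satisfy:
\begin{itemize}
\item[(a)] $\gamma\le C(k+\ell)^2/T^2$ and $b\le\sqrt{2k}+C\sqrt\ell$;
\item[(b)] $\kappa=\kappa_k(1+O(\epsilon_k))$, if $k\ge C_0\ell$;
\item[(c)] $\rho^2/\kappa^2=(\eta^2/T_k+2\sigma^2k/T^2)(1+O(\epsilon_k))$, if $k\ge C_0\ell$ and $U\sim\cN(0,\sigma^2I_T)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $R=R_\gamma$. The eigenvalues of $K^{-1}$ are $4\sin^2(\theta_t/2)$, with $\theta_t=(2t-1)\pi/(2T+1)$. Those of $R$ are $f(\theta_t)$, where $f(\theta)=\gamma/(\gamma+4\sin^2(\theta/2))$ is decreasing on $[0,\pi]$ and lies in $[0,1]$. Put $x=\sqrt{\gamma/(\gamma+4)}$ and $d=Tx$. We have $\pi^{-1}\int_0^\pi f=x$ and $f-f^2=\gamma\,\partial f/\partial\gamma$. Comparing sums with integrals gives
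\begin{equation}
\tr R=d+O(1),\qquad \tr R^2=\frac{d(1+x^2)}2+O(1),\qquad \gamma=\frac{4d^2}{T^2-d^2}.
\label{eq:traces}
\end{equation}
The Chernoff bound gives $\pi_\gamma(k)\le\exp\{-(\sqrt k-\sqrt{\tr R})^2\}$. Apply Theorem \ref{thm:comp} with $E=\R^N$ and $\pi_0=N^{-C-1}$. It shows that $|\sqrt d-\sqrt k|\le C\sqrt\ell$ at all admissible pairs. In particular $d\le0.6\,T$ eventually. This proves the bound on $\gamma$ and part (b).

Substituting $w=\gamma p+\eta g$ in $p=L'U-Kw$ gives
\begin{equation}
\gamma p=R(L^{-1}U-\eta g).
\label{eq:rep}
\end{equation}
Since $\|R\|\le1$, the following is a typical property:
\begin{equation}
\frac kb=\frac{\gamma\rho}\eta=\left(\frac{\|RL^{-1}U\|^2}{\eta^2}+\tr R^2\right)^{1/2}+O(\sqrt\ell).
\label{eq:norm}
\end{equation}
For $k\ge C_0\ell$, \eqref{eq:traces} gives $\tr R^2=(k^2/T_k)(1+O(\epsilon_k))$. Hence $b\le\sqrt{T_k}(1+O(\epsilon_k))\le\sqrt{2k}+C\sqrt\ell$.

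Now let $U$ be Gaussian. Then $RL^{-1}U/(\sigma\sqrt\gamma)$ has covariance $R-R^2$ for each fixed $\gamma$. By concentration and a net in $\log\gamma$, its norm is $\sqrt{\tr(R-R^2)}+O(\sqrt\ell)$ uniformly in $\gamma\in[1/M,M]$. By \eqref{eq:traces}, $\|RL^{-1}U\|^2=(2\sigma^2k^3/T^2)(1+O(\epsilon_k))$ for $k\ge C_0\ell$. Multiplying \eqref{eq:norm} by $\eta/k$ proves (c).

It remains to show that $b\le C\sqrt\ell$ when $k<C_0\ell$. In this case $d\le C_1\ell$. Let $J=\lceil C_2\ell\rceil$ with $C_2\ge C_1$. For $t>J$, the $t$th eigenvalue of $R$ is of exact order $d^2/t^2$. Let $\bar R$ be $J^2d^{-2}R$ with its $J$ largest eigenvalues replaced by zero. Then, with absolute constants,
\[
\|\bar R\|\le C,\qquad \tr\bar R\le CJ,\qquad \tr\bar R^2\ge cJ.
\]
Let $\bar\Pi$ project onto the orthogonal complement of $RL^{-1}U$ and the $J$ leading eigenvectors of $K$. Both $\bar R$ and $\bar\Pi$ are Lipschitz in $\log\gamma$, and $\tr(\bar R\bar\Pi\bar R)\ge\tr\bar R^2-\|\bar R\|^2$. For $C_2$ large, the following are therefore typical:
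\[
\|(I-\bar\Pi)g\|^2\le CJ,\qquad g'\bar Rg\le CJ,\qquad \|\bar\Pi\bar Rg\|^2\ge cJ.
\]
By \eqref{eq:rep}, $p$ is a multiple of a vector $z$ with $\bar\Pi z=\bar\Pi\bar Rg$. Thus $\|z\|\ge c\sqrt J$, and
\[
|g'z|\le\|(I-\bar\Pi)g\|\,\|z\|+g'\bar Rg+\|(I-\bar\Pi)g\|\,\|\bar Rg\|\le C\sqrt J\,\|z\|.
\]
By \eqref{eq:ident}, $b=|g'z|/\|z\|\le C\sqrt\ell$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:dist}]
By \eqref{eq:xig} and \eqref{eq:debias},
\[
\big\|\Sigma^{1/2}(\hat\beta^d-\beta_0)/\tau-\xi\big\|=|\kappa_k/\kappa-1|\,b,
\]
and this is $O(\sqrt\ell)$ by Lemma \ref{l:rw}(a) and (b). The bound $|f(\xi)-\E f(\cN(0,I_n))|\le C\sqrt\ell$ for all $f\in\mathcal F$ is typical, which proves (a). Part (b) follows from Lemma \ref{l:rw}(b) and (c), because $\tau=\rho/\kappa_k$.
\end{proof}

\subsection{Proof of theorems \ref{thm:false} and \ref{thm:exact}}

Assumption \ref{a:sel} is now in force. It implies $q\to\infty$ and $\ell=o(T)$. Dividing the $j$th column by $\omega_j$ leaves $\eta$, $\rho$, $\gamma$, $g$ and $\xi=(\psi+\kappa h)/\rho$ unchanged, so the preceding results apply. Define
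\[
H_\mu(\alpha)=q+mG(\alpha)-\mu\alpha^2.
\]
Its derivative is $-2\alpha(F(\alpha)+\mu)$, so it decreases from $H_\mu(0)=n$ and vanishes only at $\alpha_\mu$.

\begin{lemma}\label{l:calc}
Uniformly for $\mu/q$ in a compact subset of $(0,\infty)$:
\begin{itemize}
\item[(a)] $q\le\mu\alpha_\mu^2\le2k_\mu$, $F_\mu\asymp q\log(n/q)$, and \eqref{eq:limits} holds;
\item[(b)] $|H_\mu(\alpha)|\ge ck_\mu\min(|\alpha^2-\alpha_\mu^2|,1)$ for all $\alpha\ge0$;
\item[(c)] $F(\alpha)/F_\mu\to1$ whenever $\alpha^2-\alpha_\mu^2\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
The normal hazard rate at $u\ge0$ lies between $u$ and $u+1$. Hence, for $\Delta\ge0$,
\begin{equation}
e^{-\Delta/2-\sqrt\Delta}\le\frac{\Phi(-\sqrt{\alpha^2+\Delta})}{\Phi(-\alpha)}\le e^{-\Delta/2}.
\label{eq:hazard}
\end{equation}
This proves (c). It also gives $F(u)+\mu\ge ck_\mu$ for $u^2\le\alpha_\mu^2+1$, and (b) follows by integrating $H_\mu'$. Integrating the upper bound over $\Delta$ gives $mG\le2F$, and so $q\le\mu\alpha_\mu^2\le2k_\mu$.

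If $m/q$ is bounded, then so is $\alpha_\mu^2\le n/\mu$, and $F_\mu\asymp m\asymp q\log(n/q)$. If $m/q\to0$, then $\mu\alpha_\mu^2\sim q$. If $m/q\to\infty$, then $\alpha_\mu\to\infty$ and $mG(\alpha_\mu)\sim2F_\mu$. In that case \eqref{eq:fixed} gives $2F_\mu\sim\mu\alpha_\mu^2$, and taking logarithms gives $\alpha_\mu^2\sim2\log(n/q)$. Passing to subsequences completes the proof of (a).
\end{proof}

\begin{lemma}\label{l:null}
With probability tending to one, every admissible pair $(\lambda,A)$ has the following properties, where $\alpha=\omega\lambda/\rho$.
\begin{itemize}
\item[(a)] For all $x\ge0$, the square root of $\#\{j\notin S:|\xi_j|\ge x\}$ is $\sqrt{F(x)}+O(\sqrt\ell)$, and likewise with strict inequality. In particular, $\sqrt{|A\setminus S|}=\sqrt{F(\alpha)}+O(\sqrt\ell)$.
\item[(b)] $q+mG(\alpha)=\|\psi_S\|^2/\rho^2+2k-b^2+O\big(\sqrt{(q+k)\ell}+\ell\big)$.
\end{itemize}
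\end{lemma}

\begin{proof}
For a standard Gaussian vector the count in (a) is binomial with mean $F(x)$, so the Chernoff bound applies. By \eqref{eq:hazard}, $\Pr\{(\chi_1^2-x^2)_+>\Delta\}\le2\Phi(-x)e^{-\Delta/2}$. Bernstein's inequality then gives
\begin{equation}
\|\xi_S\|^2+\sum_{j\notin S}(\xi_j^2-x^2)_+=q+mG(x)+O\big(\sqrt{(q+F(x))\ell}+\ell\big).
\label{eq:bern}
\end{equation}
The counts and sums are monotone in $x$, and $F$ and $mG$ change by $O(1)$ when $x$ changes by $1/N$. A union bound over a grid of mesh $1/N$ in $[0,N]$ shows that both estimates are typical, uniformly in $x$.

Let $j\notin S$. If $j\in A$, then \eqref{eq:kkt} gives $|\xi_j|=\alpha+\kappa|\hat\beta_j|/\rho$. If $j\notin A$, then $|\xi_j|=|\psi_j|/\rho\le\alpha$. This proves the last claim in (a). It also shows that $\xi_j^2-\psi_j^2/\rho^2=(\xi_j^2-\alpha^2)_+$. By \eqref{eq:ident}, the left side of \eqref{eq:bern} at $x=\alpha$ equals $\|\psi_S\|^2/\rho^2+2k-b^2$. Since $F(\alpha)\le C(k+\ell)$ by (a), part (b) follows.
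\end{proof}

\begin{proof}[Proof of theorem \ref{thm:false}]
Work on the events of Lemmas \ref{l:rw} and \ref{l:null}. Let $\TP(\lambda)\ge\epsilon q$ and $\mu=\TP(\lambda)/\omega^2$. By Lemma \ref{l:calc}(a), $\ell=o(F_\mu)$ and $k_\mu=o(T)$, uniformly in such $\lambda$.

We may assume that $\FP(\lambda)\le F_\mu$. Then $(\lambda,\hat S(\lambda))$ is admissible and $k\le k_\mu$. The KKT conditions give $\|\psi_S\|^2/\rho^2\ge\mu\alpha^2$, and Lemma \ref{l:rw}(a) gives $2k-b^2\ge-o(k_\mu)$. By Lemma \ref{l:null}(b), $H_\mu(\alpha)\ge-o(k_\mu)$. Lemma \ref{l:calc} now yields $\alpha^2\le\alpha_\mu^2+o(1)$ and $F(\alpha)\ge(1-o(1))F_\mu$. By Lemma \ref{l:null}(a), $\FP(\lambda)\ge(1-o(1))F_\mu$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:exact}]
Work on the same events. Here $\mu\asymp q$, $\ell=o(F_\mu)$ and $k_\mu=o(T)$. Consider any admissible pair $(\lambda',A)$ with $k\asymp k_\mu$. By Lemma \ref{l:rw}, $\kappa\sim T^2/(4k)$. Multiplying part (c) of that lemma by $2k\kappa^2/\rho^2$ gives
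\begin{equation}
2k-b^2=\frac{\sigma^2T^2}{4\rho^2}+o(k_\mu)=\frac{\nu\lambda^2}{\rho^2}+o(k_\mu).
\label{eq:energy}
\end{equation}
With $\alpha=\omega\lambda'/\rho$, Lemma \ref{l:null}(b) becomes
\begin{equation}
q+mG(\alpha)=\frac{\|\psi_S\|^2+\nu\lambda^2}{\rho^2}+o(k_\mu).
\label{eq:balance}
\end{equation}

\emph{The model is not too large.} Let $\bar k=\lceil2k_\mu\rceil$, and suppose that $|\hat S(\lambda)|\ge\bar k$. Lemma \ref{l:path} gives an admissible pair of size $\bar k$ with $\lambda'\ge\lambda$. For this pair the right side of \eqref{eq:balance} is at most $\mu\alpha^2+o(k_\mu)$, so $H_\mu(\alpha)\le o(k_\mu)$. By Lemmas \ref{l:calc} and \ref{l:null}(a), $\bar k\le(1+o(1))k_\mu$, a contradiction. Hence $|\hat S(\lambda)|<\bar k$.

\emph{The signs are correct.} Consider an admissible pair with $\lambda'\le\lambda$ and $k\le\bar k$. We claim that $\rho\le C\lambda$. This is immediate if $\alpha\ge1/2$. If $\alpha<1/2$, then $\|\psi\|^2/\rho^2\le n/4$, while $\|\xi\|^2\sim n$ by \eqref{eq:bern} at $x=0$. So \eqref{eq:ident} gives $2k-b^2\ge(3/4-o(1))n$. Since $k_\mu\le n$, we have $k\asymp k_\mu$, and \eqref{eq:energy} gives $\nu\lambda^2/\rho^2\ge n/2$. The claim follows because $\nu=O(n)$.

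The bound $\|\xi\|_\infty\le C\sqrt\ell$ is typical, and $h=(\rho\xi-\psi)\gamma/k$. By Lemma \ref{l:rw}(a),
\begin{equation}
\|h\|_\infty\le C\lambda\sqrt\ell\,\frac{(k+\ell)^2}{kT^2}\le\frac{C\lambda k_\mu\ell^{3/2}}{T^2}=o\Big(\min_{j\in S}|\beta_{0j}|\Big).
\label{eq:sup}
\end{equation}
Every such pair therefore has the correct signs on $S$, and its size is at least $q>2$.

To apply this at $\lambda$ we must exclude $|\hat S(\lambda)|\le1$. No pair of size two has $\lambda'\le\lambda$, so in that case Lemma \ref{l:path} would give $|\hat S(\lambda')|\le1$ for all $\lambda'\le\lambda$. Letting $\lambda'\to0$, the projection of $Y$ on the column space of $X$ would be a multiple of a single column. This has probability zero, because $Y$ has a density given $X$.

\emph{The limits.} By Theorem \ref{thm:false} and the first step, $k=|\hat S(\lambda)|\asymp k_\mu$. Since $\|\psi_S\|^2=q\lambda^2$, \eqref{eq:balance} says that $H_\mu(\alpha)=o(k_\mu)$. Hence $\alpha^2=\alpha_\mu^2+o(1)$, $\FP(\lambda)\sim F_\mu$ and $k\sim k_\mu$. By \eqref{eq:energy},
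\[
b^2=2k_\mu-\nu\alpha_\mu^2/\omega^2+o(k_\mu).
\]
By Lemma \ref{l:calc}(a), the leading term is at least $2k_\mu q/(q+\nu)\ge ck_\mu$, and $\alpha_\mu\ge c$. The formula for the error follows from $\eta=b\rho/\kappa$, $\rho=\omega\lambda/\alpha$ and $\kappa\sim T^2/(4k_\mu)$.
\end{proof}

\subsection{Proof of corollary \ref{c:oracle} and proposition \ref{p:robust}}

\begin{proof}[Proof of corollary \ref{c:oracle}]
By Theorem \ref{thm:exact}, the model size at $\lambda$ lies in the range of Theorem \ref{thm:dist}. Taking $\mathcal F$ to be the coordinate functions gives $\|\hat\beta^d-\beta_0\|_\infty\le C\tau\sqrt\ell$. The preceding proof gives $\tau=\rho/\kappa_k\le C\lambda k_\mu/T^2$, so $\min_{j\in S}|\beta_{0j}|\ge c\tau\ell^2$. The threshold $\tau\ell$ therefore separates $S$ from its complement.
\end{proof}

\begin{proof}[Proof of proposition \ref{p:robust}]
Write $k=k_\mu$. All bounds below hold with probability tending to one. Let $\tilde\beta$ be a solution for the perturbed data, and put $\tilde\psi=\tilde X'(\tilde Y-\tilde X\tilde\beta)$ and $z=\tilde\beta-\hat\beta$.

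The columns of $X$ and $\tilde X$ have norm at most $CT\sqrt\ell$. The entries of $\tilde X'\tilde X-X'X$ are thus at most $C\vartheta T^2\sqrt\ell$ in absolute value. Theorem \ref{thm:exact} gives $\|h\|_1\le C\lambda k^2/T^2$. Hence
\begin{equation}
\|\tilde\psi-\psi+\tilde X'\tilde Xz\|_\infty\le\vartheta_1\lambda,\qquad \vartheta_1=C\vartheta k^2\sqrt\ell=o\big(1/(k^2\ell)\big).
\label{eq:pert}
\end{equation}

Define
\[
J_+=\{j:|\psi_j|\ge(1-1/k)\lambda\},\qquad J_-=\{j\notin S:|\xi_j|\ge(1+1/k)\alpha\}.
\]
Since $F_\mu\ge1$, we have $\alpha^2=O(\ell)=o(k)$. By Lemmas \ref{l:calc}(c) and \ref{l:null}(a), both $|J_+\setminus S|$ and $|J_-|$ are $(1+o(1))F_\mu$. On $J_-$ we have $|\hat\beta_j|\ge\lambda/(k\kappa)\ge c\lambda/T^2$. The bound $|\hat\beta_j|\ge c\lambda/T^2$ also holds on $S$, by \eqref{eq:sup}.

The two sets of KKT conditions give $z_j(\tilde\psi_j-\psi_j)\ge0$ for all $j$, and $z_j(\tilde\psi_j-\psi_j)\ge\lambda|z_j|/k$ for $j\notin J_+$. By \eqref{eq:pert},
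\begin{equation}
\|\tilde Xz\|^2+\frac\lambda k\|z_{J_+^c}\|_1\le\vartheta_1\lambda\|z\|_1.
\label{eq:basic}
\end{equation}
In particular, $\|z\|_1\le2\|z_{J_+}\|_1\le C\sqrt k\|z\|$.

We bound $\|Xz\|$ from below by the argument of \citet{meishi2024}. Project $V$ on the $J$ leading eigenvectors of $K$, whose eigenvalues are at least $cT^2/J^2$. This gives a standard Gaussian $J\times n$ matrix $D$ with $\|Xz\|\ge c(T/J)\|Dz\|$. Theorem 1 of \citet{raskuttietal2010} states that, with probability at least $1-Ce^{-cJ}$,
\[
\frac{\|Dx\|}{\sqrt J}\ge\frac{\|x\|}4-9\sqrt{\frac{\log n}J}\,\|x\|_1\qquad\text{for all }x\in\R^n.
\]
Take $J=\lceil Ck\ell\rceil\le T$ with $C$ large. Then $\|Xz\|^2\ge cT^2\|z\|_1^2/(k^2\ell)$. The same bound holds for $\tilde X$, because $\vartheta k^2\ell^{3/2}\to0$. From \eqref{eq:basic} and \eqref{eq:pert} we get
\[
\|z\|_1\le\frac{C\vartheta_1\lambda k^2\ell}{T^2}=o\Big(\frac\lambda{T^2}\Big),\qquad
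\|\tilde\psi-\psi\|_\infty\le\vartheta_1\lambda+CT\sqrt\ell\,\|\tilde Xz\|\le C\vartheta_1\lambda k\ell=o\Big(\frac\lambda k\Big).
\]
The first bound shows that $\tilde\beta$ has the same nonzero signs as $\hat\beta$ on $S\cup J_-$, and that $\|z\|=o(\|h\|)$. The second shows that $\tilde\beta$ vanishes outside $J_+$. All conclusions of Theorem \ref{thm:exact} therefore carry over to $\tilde\beta$.
\end{proof}

\end{document}
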